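# Finite Based Change of Ontologies via Regular Sets of Models: Finiteness, Algorithms and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Evicting a set of models from an ontology means finding a weakest finite strengthening that excludes them. In the description logic $\mathcal{ALC}$ such an outcome may not exist. We study when it does, over finite signatures and for inputs defined with fixpoint concepts. For $\mathcal{ALC}$ without role assertions, we prove that every such eviction has only finitely many outcomes, and that all of them can be computed in elementary time. We also prove finiteness and computability for $\mathcal{ALCI}$ TBoxes, and we decide whether receptions and revisions of TBoxes exist in both logics. With role assertions, the existence of an eviction in $\mathcal{ALC}$ is undecidable, even if the input is a Boolean combination of ordinary assertions.

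## 1 Introduction

Belief Change asks how an agent can accommodate new information while altering its beliefs as little as possible (Alchourrón, Gärdenfors, and Makinson 1985). Guimarães, Ozaki, and Ribeiro (2023a) pose this question for an agent that stores a finite base and is presented with a set of models. The agent either *evicts* these models or *receives* them. The ideal result may have no finite base, so the agent moves to a closest set of models that has one.

A closest set need not exist. In particular, they show that $\mathcal{ALC}$ does not admit a rational eviction for every input, even over a finite signature. Later work recovers existence by restricting the inputs (Guimarães, Ozaki, and Ribeiro 2023b; Ozaki and Ribeiro 2026). The restrictions can be severe: for $\mathcal{ALC}$ concepts, the positive result on eviction and reception covers finite sets of finite trees.

These results leave open the question that an agent faces. Given *this* ontology and *this* input, is there a rational change, and what are the options? Eviction is the difficult operation. Reception has a single candidate, namely the theory common to the old and the new models. Eviction may have incomparable outcomes. Moreover, both a candidate and the weaker ontologies that compete with it range over axioms of unbounded depth.

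We answer the question over finite signatures for *regular* inputs, which are defined by Boolean combinations of axioms with fixpoint concepts. They can describe finite examples up to bisimulation, the models of another ontology, and properties such as reachability and well-foundedness. Our results are as follows.

1. For $\mathcal{ALC}$ ontologies and inputs without role assertions, an eviction has **finitely many outcomes**. Their role depth is at most doubly exponential, and they are **computable** in elementary time.
2. For $\mathcal{ALCI}$ TBoxes, the outcomes are also finitely many and computable. The reason is different: they are determined by finite models.
3. With role assertions, that is, in the $\mathcal{ALC}$ system of the original framework, the existence of an outcome is **undecidable**. No fixpoints are needed for this.
4. For TBoxes in both logics, the existence of a reception and of a revision is decidable.

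The first result rests on a closure property. Each element of a model has a *profile*, which records how the input can behave on elements that resemble it to arbitrary depth. In an outcome, the profiles of the successors of an element, together with its concept names, decide whether it is admitted. The number of profiles is bounded independently of the outcome.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 characterises the outcomes of an eviction. Section 5 treats further logics and operations. We discuss earlier work in Section 6 and conclude in Section 7. Proofs are in the appendix.

## 2 Notation and Basic Notions

A satisfaction system $\Lambda$ consists of a language, a universe of models and a satisfaction relation. A *base* is a finite set of formulae, and $\mathrm{FR}(\Lambda)$ consists of the sets $\mathrm{Mod}(\mathcal B)$ of models of bases. We write $\mathrm{MaxFRSubs}(\mathbb M,\Lambda)$ for the maximal members of $\mathrm{FR}(\Lambda)$ contained in $\mathbb M$. Bases are always counted up to equivalence.

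We use the standard syntax and semantics of $\mathcal{ALC}$ and $\mathcal{ALCI}$, without the unique name assumption (Baader et al. 2017). The signature $(\mathsf{N_C},\mathsf{N_R},\mathsf{N_I})$ is finite and is part of every problem instance. The set $R$ of roles is $\mathsf{N_R}$ in $\mathcal{ALC}$ and also contains the inverse roles in $\mathcal{ALCI}$. Successors, reachability and bisimulations always refer to $R$. We write $\bigwedge,\bigvee$ for iterated $\sqcap,\sqcup$, and $\forall R.C$ for $\bigwedge_{r\in R}\forall r.C$.

*Fixpoint concepts* extend the logic at hand by the operators $\mu$ and $\nu$ of the modal $\mu$-calculus. For example, $\Box C:=\nu Y.(C\sqcap\forall R.Y)$ says that $C$ holds at every reachable element. Bases never contain fixpoints. We consider four systems.

- In $\Lambda(\mathcal{ALC}^{t})$ and $\Lambda(\mathcal{ALCI}^{t})$, bases are TBoxes, that is, finite sets of inclusions, and $\mathsf{N_I}=\emptyset$.
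- In $\Lambda(\mathcal{ALC}^{c})$, bases contain inclusions and concept assertions $C(a)$.
- In $\Lambda(\mathcal{ALC})$, they may also contain role assertions $r(a,b)$.

We write a TBox as $\mathcal T=\{\top\sqsubseteq C\}$, and assume that a base has exactly one concept assertion $C_a(a)$ for each $a\in\mathsf{N_I}$.

A *point* is an interpretation of the concept and role names with a distinguished element. Its *label* is the set of concept names true there. It is *finite* if the interpretation is finite, and it is a *$\mathcal T$-point* if it satisfies $\Box C$. We write $x\sim_n y$ if $x$ and $y$ are $n$-bisimilar, that is, if they agree on all concepts of role depth at most $n$. This relation has finitely many classes, and the class of $x$ is defined by a concept $\chi^n_x$.

A *tree* is rooted, with labels on its nodes and roles on its edges. We read it as an interpretation in the usual way.

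## 3 Model Change with Regular Inputs

An algorithm needs a finite description of the input. We allow descriptions that are considerably more expressive than bases.

**Definition 1.** A *sentence* of $\Lambda$ is a Boolean combination of axioms of the kinds admitted in $\Lambda$, in which fixpoint concepts may occur. A set of models is *regular* if it is $\mathrm{Mod}(\psi)$ for a sentence $\psi$.

A finite interpretation can be described up to bisimulation by a sentence (Lemma A.1). Bases without role assertions cannot distinguish it from the other models of that sentence. Our positive results therefore cover all finite sets of finite interpretations, including cyclic ones.

**Definition 2.** A base $\mathcal O$ is *optimal* for a sentence $\varphi$ if $\mathrm{Mod}(\mathcal O)\in\mathrm{MaxFRSubs}(\mathrm{Mod}(\varphi),\Lambda)$. The *outcomes* of evicting $\psi$ from $\mathcal B$ are the bases that are optimal for $\mathcal B\wedge\neg\psi$.

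These are exactly the results permitted by the postulates *success*, *inclusion* and *finite retainment* of Guimarães, Ozaki, and Ribeiro (2023a). The next two examples are in $\Lambda(\mathcal{ALC}^t)$.

**Example 3.** Evict from the empty base all models with an infinite path. Any TBox that excludes them can be weakened to admit any given finite tree, while still excluding them. A TBox that admits all finite trees is a tautology. Hence there is no outcome.

**Example 4.** Over the signature $\{A,r\}$, let $\mathcal B=\{\top\sqsubseteq\exists r.\top\}$. Evict all models with a path along which $A$ changes its truth value twice. Then $\mathcal B\cup\{A\sqsubseteq\forall r.A\}$ is an outcome.

Indeed, a strictly weaker solution, of depth at most $k\ge1$, has a tree model whose root is in $A$ and has a child outside $A$. No descendant of that child is in $A$. Attach to the root a further path with $k$ elements outside $A$, followed by infinitely many in $A$. The result is still a model of that solution, although it had to be evicted. By symmetry, $\mathcal B\cup\{\neg A\sqsubseteq\forall r.\neg A\}$ is a second outcome.

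Example 4 shows that the uniqueness proposition in Section 4 of Guimarães, Ozaki, and Ribeiro (2023a), which is proved there for reception, does not extend to eviction. Our main theorem says that finiteness holds in its place.

**Theorem 5.** *Let $\varphi$ be a sentence of $\Lambda(\mathcal{ALC}^c)$, and let $n$ be the size of $\varphi$ and the signature.*

1. *There are finitely many optimal bases for $\varphi$, at most triply exponentially many in $n$.*
2. *Each is equivalent to a base whose role depth is at most doubly exponential and whose size is at most triply exponential in $n$.*
3. *All of them can be computed in elementary time. In particular, their existence is decidable.*

The theorem includes $\Lambda(\mathcal{ALC}^t)$ as the case $\mathsf{N_I}=\emptyset$. It gives an eviction function that is defined on every regular input for which the postulates can be met.

**Corollary 6.** *In $\Lambda(\mathcal{ALC}^c)$, the set of pairs $(\mathcal B,\psi)$ whose eviction has an outcome is decidable. There is a computable maxichoice eviction function on this set.*

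The first step of the proof removes the Boolean structure. A sentence is *simple* if it has the form $(\top\sqsubseteq F)\wedge\bigwedge_{a\in\mathsf{N_I}}F_a(a)$.

**Lemma 7.** *In each system without role assertions, one can compute from a sentence $\varphi$ finitely many simple sentences such that a base entails $\varphi$ iff it entails one of them. A base is optimal for $\varphi$ iff it entails one of them and is optimal for each one that it entails.*

## 4 Finiteness and Characterisation

Throughout this section we work in $\mathcal{ALC}$ and fix a simple sentence $\Phi$, with concepts $F$ and $F_a$.

We use the automata of Janin and Walukiewicz (1995). An *automaton* has a finite set $Q$ of states, a priority for each state, and a set of transitions $(q,\alpha,W)$ with $\alpha\subseteq\mathsf{N_C}$ and $W\subseteq R\times Q$. A *run from $q$* is a tree with a state at each node, and $q$ at the root, such that:

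- at every node, its state, its label and the set of pairs $(r,q')$ for which it has an $r$-child in state $q'$ form a transition;
- on every infinite branch, the largest priority that occurs infinitely often is even.

The state $q$ *accepts* the points that are bisimilar to the root of a run from $q$. Fix an automaton in which a state $q_0$ accepts exactly the points outside $F$, and a state $q_a$ exactly those outside $F_a$.

### 4.1 Profiles

A TBox cannot distinguish points that agree to a sufficient depth. We therefore record the states that accept arbitrarily close approximations of a point.

**Definition 8.** Let $\mathcal T$ be a TBox and $X$ the class of its finite $\mathcal T$-points. For $x\in X$, let
$$\tau_n(x):=\{q\in Q\mid q\text{ accepts a }\mathcal T\text{-point }y\sim_n x\}.$$
The *profile* of $x$ is $\tau(x):=\bigcap_n\tau_n(x)$.

The sets $\tau_n(x)$ decrease, so they equal $\tau(x)$ for large $n$.

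For a finite set $Z\subseteq R\times X$, let $\alpha[Z]$ be a new root with label $\alpha$ and an $r$-edge to $z$ for each $(r,z)\in Z$. Put $\tau Z:=\{(r,\tau(z))\mid(r,z)\in Z\}$. For $H\subseteq R\times\mathcal P(Q)$, let $\mathrm{up}(\alpha,H)$ be the set of states $q$ that have a transition $(q,\alpha,W)$ such that:

- for each $(r,q')\in W$ there is $(r,\theta)\in H$ with $q'\in\theta$;
- for each $(r,\theta)\in H$ there is $(r,q')\in W$ with $q'\in\theta$.

The function $\mathrm{up}$ does not depend on $\mathcal T$.

**Proposition 9.** *Let $\mathcal T$ be optimal for $\top\sqsubseteq F$. Then $\alpha[Z]\in X$ iff $q_0\notin\mathrm{up}(\alpha,\tau Z)$. In that case, $\tau(\alpha[Z])=\mathrm{up}(\alpha,\tau Z)$.*

This property allows us to rebuild an optimal TBox from its profiles. For a set $W$ of pairs $(r,i)$ and a family $K$ of concepts $K_i$, put
$$\nabla(\alpha,W,K):=\hat\alpha\sqcap\bigwedge_{(r,i)\in W}\exists r.K_i\sqcap\bigwedge_{r\in R}\forall r.\bigvee_{(r,i)\in W}K_i,$$
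where $\hat\alpha$ says that the label is $\alpha$. Given $\Theta\subseteq\mathcal P(Q)$, define for $\theta\in\Theta$
$$K^0_\theta:=\top,\qquad K^{n+1}_\theta:=\bigvee\{\nabla(\alpha,H,K^n)\mid H\subseteq R\times\Theta,\ \mathrm{up}(\alpha,H)=\theta\}.$$
With $\ell:=4^{|Q|}$, let
$$\mathcal T_\Theta:=\Big\{\top\sqsubseteq\bigvee_{\theta\in\Theta}K^{\ell+2}_\theta\Big\},\qquad
\mathcal O_\Theta:=\mathcal T_\Theta\cup\Big\{\Big(\bigvee_{\theta\in\Theta,\ q_a\notin\theta}K^{\ell+2}_\theta\Big)(a)\ \Big|\ a\in\mathsf{N_I}\Big\}.$$

**Proposition 10.** *If $\mathcal T$ is optimal for $\top\sqsubseteq F$ and $\Theta=\{\tau(x)\mid x\in X\}$, then $\mathcal T\equiv\mathcal T_\Theta$.*

### 4.2 Recognising Optimal Bases

We now have finitely many candidates. It remains to compare each of them with all weaker bases, of every depth.

**Definition 11.** Let $\mathcal T$ be a TBox and $J$ a finite interpretation. An element of $J$ is *old* if it is a $\mathcal T$-point, and *new* otherwise. A *threat* to a new element $d$ is a tree of pairs $(e,q)$ with $e\in J$, $q\in Q$ and root $(d,q_0)$, such that:

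- a node $(e,q)$ with $e$ old is a leaf, and $q\in\tau(e)$;
- at a node $(e,q)$ with $e$ new, the elements at its $r$-children are exactly the $r$-successors of $e$, for each $r$, and $q$, the label of $e$ and the states of the children form a transition;
- every infinite branch satisfies the parity condition.

A threat shows that admitting $d$ would force us to admit a similar point that violates $F$.

**Proposition 12.** *Let $\mathcal T\models\top\sqsubseteq F$. The following are equivalent, and can be tested in elementary time.*

1. *$\mathcal T$ is not optimal for $\top\sqsubseteq F$.*
2. *Some finite interpretation has new elements, and there is no threat to any of them.*
3. *There are a strictly weaker TBox $\mathcal T'\models\top\sqsubseteq F$ and a concept $D$ such that the $\mathcal T$-points are exactly the $\mathcal T'$-points outside $D$.*

Concept assertions introduce no further choices.

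**Proposition 13.** *Let $\mathcal O\models\Phi$ be a consistent base of $\Lambda(\mathcal{ALC}^c)$ with TBox $\mathcal T$. Then $\mathcal O$ is optimal for $\Phi$ iff*

1. *$\mathcal T$ is optimal for $\top\sqsubseteq F$, and*
2. *for all $a\in\mathsf{N_I}$ and $x\in X$, the point $x$ satisfies $C_a$ iff $q_a\notin\tau(x)$.*

*In that case $\mathcal O\equiv\mathcal O_\Theta$, where $\Theta=\{\tau(x)\mid x\in X\}$.*

## 5 Decidability: Use Cases

Table 1 collects our results for regular inputs.

| System | Outcomes of an eviction | Existence of an eviction | Existence of a reception or revision |
|---|---|---|---|
| $\Lambda(\mathcal{ALC}^t)$ | finitely many | decidable | decidable |
| $\Lambda(\mathcal{ALCI}^t)$ | finitely many | decidable | decidable |
| $\Lambda(\mathcal{ALC}^c)$ | finitely many | decidable | not studied here |
| $\Lambda(\mathcal{ALC})$ | possibly infinitely many | undecidable | not studied here |

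*Table 1: Model change with regular inputs over finite signatures.*

### 5.1 The Case of Inverse Roles

With inverse roles, adding a predecessor to a point changes the concepts that it satisfies, so Proposition 9 does not apply. On the other hand, a connected finite model can be recognised from each of its elements, and so it can be added as a whole.

**Proposition 14.** *In $\Lambda(\mathcal{ALCI}^t)$, a TBox that entails $\top\sqsubseteq F$ is optimal for it iff it holds in all finite models of $\top\sqsubseteq F$. Hence a simple sentence has at most one optimal base.*

**Example 15.** Evict from $\{A\sqsubseteq\exists r.A\}$ all models with an infinite $r^-$-path inside $A$. In each remaining finite model, $A$ is empty. The only outcome is therefore $\{A\sqsubseteq\bot\}$, although $A$ is non-empty in some remaining infinite models.

Fixpoint concepts with inverse roles lack the finite model property. To make Proposition 14 effective, we use a criterion of Bojańczyk (2002) for the existence of finite models.

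**Theorem 16.** *Every sentence of $\Lambda(\mathcal{ALCI}^t)$ has finitely many optimal bases, and they can be computed.*

### 5.2 The Case of Role Assertions

Role assertions let the input compare individuals. This already destroys finiteness.

**Example 17.** Evict $r(a,b)$ from the empty base. For every concept $D$ such that $\neg D$ is satisfiable, $\{(\forall r.D)(a),(\neg D)(b)\}$ is an outcome. If a weaker solution allowed $a$ an $r$-successor outside $D$, we could place $b$ there. If it allowed $b$ to be in $D$, we could place $a$ on a new $r$-predecessor of $b$.

An outcome may thus contain concepts of arbitrary depth. We can force these concepts to describe a halting computation.

**Theorem 18.** *In $\Lambda(\mathcal{ALC})$ it is undecidable whether evicting $\psi$ from $\mathcal B$ has an outcome. This holds with one concept name and four role names, for $\mathcal B$ without role assertions and $\psi$ a Boolean combination of fixpoint-free assertions of role depth at most two.*

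### 5.3 The Case of Reception and Revision

An outcome of *receiving* $\psi$ into $\mathcal B$ is a base whose set of models is minimal among the members of $\mathrm{FR}(\Lambda)$ containing $\mathrm{Mod}(\mathcal B\vee\psi)$.

For *revision* we use the symmetric difference criterion of Ozaki and Ribeiro (2026). Given sentences $\psi^+$ and $\psi^-$, a *candidate* is a member of $\mathrm{FR}(\Lambda)$ that contains $\mathrm{Mod}(\psi^+)$ and is disjoint from $\mathrm{Mod}(\psi^-)$. An outcome is a base for a candidate whose symmetric difference with $\mathrm{Mod}(\mathcal B)$ is $\subseteq$-minimal.

**Theorem 19.** *In $\Lambda(\mathcal{ALC}^t)$ and $\Lambda(\mathcal{ALCI}^t)$, it is decidable whether a reception or a revision with regular inputs has an outcome. If it does, one can be computed.*

### 5.4 The Case of Abduction

Let $\mathcal K$ be a TBox, $C\sqsubseteq D$ an inclusion and $\Sigma\subseteq\mathsf{N_C}$. A *$\Sigma$-explanation* is a TBox $\mathcal H$ whose concept names lie in $\Sigma$ and for which $\mathcal K\cup\mathcal H\models C\sqsubseteq D$. It may use all role names of the signature. Finding an explanation amounts to evicting the countermodels.

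**Corollary 20.** *In $\mathcal{ALC}$ there are finitely many $\Sigma$-explanations that have no strictly weaker $\Sigma$-explanation, and they can be computed.*

## 6 Related Work

The framework and the incompatibility of $\mathcal{ALC}$ are due to Guimarães, Ozaki, and Ribeiro (2023a). Example 3 is a TBox version of their counterexample. Ribeiro, Guimarães, and Ozaki (2021) change Boolean combinations of $\mathcal{ALC}$ axioms, identifying models that agree on the atoms of the current base. Guimarães, Ozaki, and Ribeiro (2023b) and Ozaki and Ribeiro (2026) look for classes of inputs on which a change always exists. We decide existence instance by instance, with minimality measured against all bases of the system.

Finite bases for the theory of finite interpretations are studied by Baader and Distel (2008) and Hosemann et al. (2025). That problem is a form of reception. Eviction is closer to the greatest lower bounds of Selman and Kautz (1996), whose propositional setting has only finitely many candidates from the start. Koopmann et al. (2020) obtain most general abductive hypotheses by extending the output language with fixpoints and disjunctions. Corollary 20 stays within $\mathcal{ALC}$ TBoxes.

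Otto (1999) decides whether a fixpoint concept is modally definable, and Jung and Kołodziejski (2024) treat modal separability. Lemma A.2 adapts their approximation of automata by concepts of bounded depth. Lutz and Wolter (2011) decide the existence of uniform interpolants of $\mathcal{ALC}$ TBoxes. Our result on reception in $\mathcal{ALC}$ is close to theirs, and the induction in Proposition 10 follows the pattern of their characterisation. None of these works concerns maximal finitely representable subsets.

The concepts that describe finite interpretations are in the tradition of Jankov–Fine formulae (Fine 1974). Lemma C.1 is an application of the boundedness theorem of Blumensath, Otto, and Weyer (2014). The idea of Lemma C.2 is due to Bojańczyk (2002); we include a proof of the version that we need.

## 7 Conclusion and Future Work

Although $\mathcal{ALC}$ is not eviction-compatible, its evictions can be computed whenever they exist, provided that the signature is finite, the input is regular and role assertions are absent. The agent then chooses from a finite list. The same holds for $\mathcal{ALCI}$ TBoxes. With role assertions, both finiteness and decidability fail.

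We have not shown that the bounds in Theorem 5 are tight. Another open case is $\mathcal{ALCIQ}$, which has inverse roles and lacks the finite model property, so that neither of our two arguments applies.

## Appendix A: Known Results and Auxiliary Tools

The *expansion* of a tree replaces each child, recursively, by countably infinitely many copies. The *unravelling* of a point is the expansion of the tree of all walks from it along roles in $R$. Both preserve bisimilarity, and hence fixpoint concepts. MSO stands for monadic second-order logic. We use the following results.

**(F1)** A satisfiable fixpoint concept of $\mathcal{ALC}$ has a finite model (Kozen 1988). An $\mathcal{ALCI}$ concept that is satisfiable with respect to a TBox is satisfiable in a finite model of it (Baader et al. 2017).

**(F2)** In both logics, satisfiability of fixpoint concepts is decidable in exponential time, and a satisfiable one holds at the root of a finitely branching tree (Vardi 1998).

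**(F3)** For every fixpoint concept of $\mathcal{ALC}$ there is an automaton with at most exponentially many states, one of which accepts exactly the points that satisfy it. Conversely, the points accepted by a state $q$ are defined by a fixpoint concept $E_q$. Both translations take elementary time (Janin and Walukiewicz 1995; see also Jung and Kołodziejski 2024, Theorem 1).

**(F4)** From an MSO definition of a class $P$ of trees, one can compute an automaton and a state $q_*$ such that the expansion of any tree is in $P$ iff that expansion carries a run from $q_*$ (Janin and Walukiewicz 1996).

**(F5)** An MSO sentence that holds in some tree holds in a tree with finitely many non-isomorphic subtrees (Rabin 1972; Walukiewicz 2002 for arbitrary branching).

**(F6)** Given an MSO formula $\xi(Y,y)$ positive in $Y$, it is decidable whether there is an $n\in\mathbb N$ such that its least fixpoint iteration ends within $n$ steps on all trees (Blumensath, Otto, and Weyer 2014, Theorem 2.2).

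**Lemma A.1.** *Let $J$ be a finite interpretation and $n\ge|J|$. On $J$, the relation $\sim_n$ is bisimilarity. If every element of an interpretation $I$ is $\sim_{n+1}$-equivalent to an element of $J$, then $\sim_{n+1}$ is a bisimulation between $I$ and $J$.*

*Proof.* The partitions of $J$ by $\sim_0,\sim_1,\dots$ become strictly finer until they stabilise. This gives the first claim. Let $v\sim_{n+1}d$ with $v\in I$ and $d\in J$. Their successors can be matched in pairs $v'\sim_n d'$. For such a pair, choose $d''\in J$ with $v'\sim_{n+1}d''$. Then $d'\sim_n d''$, so these are bisimilar, and $v'\sim_{n+1}d'$. ∎

A class $P$ of trees is *admissible* if it is MSO-definable and contains the unravelling of the root of each of its members. An example is the class $P_E$ of trees whose root satisfies a fixpoint concept $E$. A point is a *limit* of $P$ if, for every $n$, it is $\sim_n$-equivalent to the root of a member of $P$.

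**Lemma A.2.** *For admissible $P$, one can compute concepts $G^0,G^1,\dots$ and a fixpoint concept $\lim P$ such that:*

1. *the roots of members of $P$ satisfy every $G^n$;*
2. *every point in $G^{n+1}$ is $\sim_n$-equivalent to such a root;*
3. *in finitely branching interpretations, $\lim P$ defines the limits of $P$;*
4. *$\mathcal T\models\top\sqsubseteq\lim P$ iff all $\mathcal T$-points are limits of $P$.*

*For $P=P_E$ in $\mathcal{ALC}$, computing $\lim P$ takes elementary time.*

*Proof.* Take the automaton of (F4), or that of (F3) in the last case. Delete all transitions that occur in no run. Consider the equations
$$Y_q=\bigvee\{\nabla(\alpha,W,Y)\mid(q,\alpha,W)\text{ is a transition}\}.\tag{$*$}$$
Let $G^n_q$ be the $n$-th iterate starting from $\top$, and put $G^n:=G^n_{q_*}$. Let $\lim P$ be the $q_*$-component of the greatest solution.

(1) The unravelling of the root of $t\in P$ lies in $P$ and is an expansion. So it carries a run from $q_*$. By induction on $n$, the last element of a walk in state $q$ satisfies $G^n_q$ in $t$.

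(2) Let $x$ satisfy $G^{n+1}$. Unfolding the definition yields the levels $0,\dots,n$ of a run and the states on level $n+1$. It also yields a label-preserving homomorphism $h$ from the levels $0,\dots,n$ to the interpretation of $x$. This map sends the root to $x$, and the $r$-children of each node $v$ of depth less than $n$ onto the $r$-successors of $h(v)$. Since every remaining transition occurs in a run, we can complete this to a run. Induction on $j$ gives $v\sim_j h(v)$ whenever $\mathrm{depth}(v)+j\le n$. The expansion of the run is again a run, so its tree lies in $P$.

(3) By (1) and (2), the limits are the points that satisfy all $G^n$. In finitely branching interpretations, the right-hand sides of $(*)$ commute with decreasing intersections. Hence the greatest solution is the intersection of the finite iterates.

(4) The concept $\lim P$ implies every $G^n$, which gives one direction. Conversely, if some $\mathcal T$-point lies outside $\lim P$, then a finitely branching one does, by (F2). By (3), it is not a limit. ∎

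## Appendix B: Proofs for Sections 3 and 4

**Proof of Lemma 7.** Write $\neg\varphi$ in disjunctive normal form. Each disjunct can be put in the form
$$(\top\sqsubseteq E)\wedge\bigwedge_{i=1}^m\neg(E_i\sqsubseteq\bot)\wedge\bigwedge_{a}E_a(a),\qquad m\ge1.\tag{$**$}$$
Associate with it the axioms $\top\sqsubseteq\neg(\Box E\sqcap E_i)$ and $(\neg(\Box E\sqcap E_a))(a)$. Each of them contradicts $(**)$.

Suppose that a base with TBox $\mathcal T$ entails none of them. Then each of the concepts $\Box E\sqcap E_i$ and $\Box E\sqcap E_a\sqcap C_a$ holds at some $\mathcal T$-point. The disjoint union of the interpretations generated by these points is a model of the base and of $(**)$.

Thus a base entails $\varphi$ iff it entails an associated axiom for every disjunct. Each choice of one axiom per disjunct gives a simple sentence. The claim on optimality follows because a base entails every sentence that a weaker base entails. ∎

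The same argument shows that $(**)$ is satisfiable iff all the concepts $\Box E\sqcap E_i$ and $\Box E\sqcap E_a$ are. By (F2), entailment between sentences without role assertions is therefore decidable in elementary time.

In the next three proofs, $\mathcal T=\{\top\sqsubseteq C\}$ and $k$ is the role depth of $C$.

**Proof of Proposition 9.** Let $x=\alpha[Z]$. Take any $n\ge k$ such that $\tau_n(z)=\tau(z)$ for all points $z$ in $Z$. Let $Y$ be the class of points $y\sim_{n+1}x$ all of whose successors are $\mathcal T$-points.

We claim that $\mathrm{up}(\alpha,\tau Z)$ is the set of states that accept a member of $Y$. If $q$ accepts a member of $Y$, then the root of some run from $q$ lies in $Y$. Its children are $\mathcal T$-points, and they match the members of $Z$ in both directions up to $\sim_n$. So the transition at the root witnesses $q\in\mathrm{up}(\alpha,\tau Z)$.

Conversely, let $(q,\alpha,W)$ be a witnessing transition. Start with a root with label $\alpha$ and state $q$. For all $(r,z)\in Z$ and $(r,q')\in W$ with $q'\in\tau(z)$, attach by an $r$-edge a run from $q'$ whose root is a $\mathcal T$-point $\sim_n$-equivalent to $z$. This is a run from $q$ with its root in $Y$, which proves the claim.

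If $x\in X$, then $Y$ consists exactly of the $\mathcal T$-points $y\sim_{n+1}x$. Hence $\tau_{n+1}(x)=\mathrm{up}(\alpha,\tau Z)$ for all large $n$. This set omits $q_0$, because all $\mathcal T$-points satisfy $F$.

Now suppose $q_0\notin\mathrm{up}(\alpha,\tau Z)$, so that all members of $Y$ satisfy $F$. Let
$$\mathcal T':=\{\top\sqsubseteq(C\sqcup\chi^{n+1}_x)\sqcap\forall R.C\}.$$
Then $\mathcal T\models\mathcal T'$, and every $\mathcal T'$-point is a $\mathcal T$-point or lies in $Y$. So $\mathcal T'\models\top\sqsubseteq F$, and optimality gives $\mathcal T'\equiv\mathcal T$. Since $x$ is a $\mathcal T'$-point, $x\in X$. ∎

**Proof of Proposition 10.** Let
$$S_n:=\{(\tau(x),\tau(y))\mid x,y\in X,\ x\sim_n y\}.$$
Two points are $\sim_{n+1}$-equivalent iff they have the same label and their successors can be matched, role by role, in $\sim_n$-equivalent pairs. By Proposition 9, $S_{n+1}$ therefore consists of the pairs $(\mathrm{up}(\alpha,H_1),\mathrm{up}(\alpha,H_2))$ such that neither component contains $q_0$ and $H_1,H_2$ are the two projections of a subset of $R\times S_n$.

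So $S_{n+1}$ is a fixed function of $S_n$. The sequence decreases and $|S_0|\le\ell$. Hence
$$S_n=S_\ell\quad\text{for all }n\ge\ell.\tag{$\dagger$}$$

*Claim 1. If $y=\alpha[Z]$ with $Z\subseteq R\times X$, and $y\sim_{\ell+1}x$ for some $x\in X$, then $y\in X$.*

Match the successors of $x$ and $y$ in $\sim_\ell$-equivalent pairs. Using $(\dagger)$, replace each pair by a $\sim_k$-equivalent pair from $X$ with the same two profiles. This gives points $x'\sim_{k+1}y'$ with the same label and successor profiles as $x$ and $y$, respectively. Proposition 9 gives $x'\in X$. So $y'$ satisfies $C$, and thus $y'\in X$. Proposition 9 now gives $y\in X$.

*Claim 2. If every element of $I$ is $\sim_{\ell+1}$-equivalent to a member of $X$, then $I\models\mathcal T$.*

We show by induction on $m\ge\ell+1$ that every element $d$ of $I$ is $\sim_m$-equivalent to a member of $X$. Assume this for $m$. Choose representatives in $X$ for the finitely many $\sim_m$-classes of successors of $d$. They give a point $\alpha[Z]\sim_{m+1}d$, which lies in $X$ by Claim 1. Taking $m\ge k$ proves the claim.

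Finally, Proposition 9 and induction on $n$ give two facts. Every $x\in X$ satisfies $K^n_{\tau(x)}$. Every point in $K^{n+1}_\theta$ is $\sim_n$-equivalent to a member of $X$ with profile $\theta$. For the second fact, take a disjunct $\nabla(\alpha,H,K^n)$ that holds at the point. For each $(r,\theta')\in H$, choose members of $X$ with profile $\theta'$ that represent the $r$-successors in $K^n_{\theta'}$ up to $\sim_{n-1}$. If $n=0$, choose any one member with that profile. The resulting $\alpha[Z]$ has $\tau Z=H$, so it lies in $X$ and has profile $\theta$.

The first fact and (F1) give $\mathcal T\models\mathcal T_\Theta$. The second fact and Claim 2 give $\mathcal T_\Theta\models\mathcal T$. ∎

**Proof of Proposition 12.** Clearly (3) implies (1).

(1) ⇒ (2). Let $\mathcal T'\models\top\sqsubseteq F$ be strictly weaker than $\mathcal T$, of role depth $m$. By (F1), it has a finite model $J$ that is not a model of $\mathcal T$. So $J$ has new elements.

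Suppose there is a threat to one of them. Replace each leaf $(e,q)$ with $e$ old by a run from $q$ whose root is a $\mathcal T$-point $\sim_m$-equivalent to $e$. Give each other node $(e,q)$ the label of $e$. The result is a run from $q_0$, so its root violates $F$. Each node $(e,q)$ with $e$ new is $\sim_m$-equivalent to $e$, and all other nodes are $\mathcal T$-points. Hence the run is a model of $\mathcal T'$, a contradiction.

(2) ⇒ (3). Let $J$ be as in (2). Choose $n\ge|J|+k$ with $\tau_n(e)=\tau(e)$ for all old $e$. Put
$$D:=\bigvee_{d\text{ new}}\chi^{n+1}_d,\qquad D':=\bigvee_{e\text{ old}}\chi^n_e,$$
$$\mathcal T':=\{\neg D\sqsubseteq C\sqcap\forall R.\neg D,\ \ D\sqsubseteq\forall R.(D\sqcup D')\}.$$
A point in $D$ reaches a violation of $C$ in fewer than $|J|$ steps. Hence the $\mathcal T$-points are exactly the $\mathcal T'$-points outside $D$. Since $J\models\mathcal T'$, this TBox is strictly weaker than $\mathcal T$.

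Say that a point $v$ *matches* $e\in J$ if either $e$ is new and $v\sim_{n+1}e$, or $e$ is old and $v$ is a $\mathcal T$-point with $v\sim_n e$. In a model of $\mathcal T'$, let $v'$ be a successor of a point in $D$, and let $v'\sim_n e'$ with $e'\in J$. Then $v'$ matches $e'$, as the following two cases show.

- If $v'\in D$, then $v'\sim_{n+1}d'$ for some new $d'$, and $d'$ is bisimilar to $e'$ by Lemma A.1.
- Otherwise $v'$ is a $\mathcal T$-point in $D'$. Then $e'$ is bisimilar to an old element, and so is old.

Suppose that some $\mathcal T'$-point violates $F$. Then some run from $q_0$ is a model of $\mathcal T'$. Its root $v_0$ is not a $\mathcal T$-point, so it matches a new element $d$. Build a tree of matching pairs, starting from $(v_0,d)$. A pair $(v,e)$ with $e$ old is a leaf. If $e$ is new, its $r$-children are all pairs $(v',e')$ of an $r$-child of $v$ and an $r$-successor of $e$ with $v'\sim_n e'$. All children of $v$ and all successors of $e$ occur, since $v\sim_{n+1}e$.

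Replace each pair $(v,e)$ by $e$ and the state of $v$. If $e$ is old, this state lies in $\tau_n(e)=\tau(e)$. Infinite branches project to branches of the run. We have built a threat to $d$, a contradiction. So $\mathcal T'\models\top\sqsubseteq F$.

*The test.* Put $L_q:=\lim P_{\Box C\sqcap E_q}$. In a finite interpretation, $\Box C$ defines the old elements. By Lemma A.2, an old element $e$ satisfies $L_q$ iff $q\in\tau(e)$.

Treat $\Box C$ and the $L_q$ as additional concept names. Modify the automaton so that it keeps its transitions outside $\Box C$. At an element of $\Box C$, in state $q$, it accepts outright if $L_q$ holds and rejects otherwise. A threat to $d$ gives a run of this automaton that is bisimilar to $d$. Conversely, pairing the nodes of such a run with bisimilar elements gives a threat.

By (F3), we obtain a fixpoint concept $\mathrm{Thr}$ that holds at a new element of a finite interpretation iff there is a threat to it. By (F1), condition (2) holds iff $\neg C\sqcap\Box(\Box C\sqcup\neg\mathrm{Thr})$ is satisfiable. This is decided by (F2), and each step takes elementary time. ∎

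**Proof of Proposition 13.** We can add any $\mathcal T$-point to a model of $\mathcal O$ by a disjoint union, and move $a$ there if it satisfies $C_a$. Hence $\mathcal O$ entails an inclusion iff $\mathcal T$ does, and it entails $E(a)$ iff $\mathcal T\models C_a\sqsubseteq E$. In particular, if $x\in X$ satisfies $C_a$, then $q_a\notin\tau(x)$. These observations apply to every consistent base that entails $\Phi$.

Let $\mathcal O$ be optimal. If $\mathcal T$ were not optimal, take $\mathcal T'$ and $D$ from Proposition 12. Together with the assertions $(C_a\sqcap\neg D)(a)$, the TBox $\mathcal T'$ would form a strictly weaker base that entails $\Phi$. So (1) holds. If $q_a\notin\tau_n(x)$, then replacing $C_a$ by $C_a\sqcup\chi^n_x$ preserves the entailment of $\Phi$. By optimality, $x$ satisfies $C_a$. So (2) holds.

Conversely, assume (1) and (2), and let $\mathcal O\models\mathcal O'\models\Phi$. By (1), the TBox of $\mathcal O'$ is equivalent to $\mathcal T$. If $x\in X$ satisfies the concept $C'_a$ of $\mathcal O'$, then $q_a\notin\tau(x)$, so $x$ satisfies $C_a$. By (F1), $\mathcal O'\equiv\mathcal O$.

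For the last statement, $\mathcal T\equiv\mathcal T_\Theta$ by Proposition 10. By (F1), it suffices to compare the assertions on $X$. If $x\in X$ satisfies $C_a$, then it satisfies $K^{\ell+2}_{\tau(x)}$ and $q_a\notin\tau(x)$.

Conversely, let $x\in X$ satisfy $K^{\ell+2}_\theta$ with $q_a\notin\theta$. Then $(\tau(x),\theta)\in S_\ell$. By $(\dagger)$, there are $x',y'\in X$ with these two profiles that agree on $C_a$. By (2), $y'$ satisfies $C_a$. Hence so does $x'$, and by (2) again so does $x$. ∎

**Proof of Theorem 5.** Lemma 7 gives at most doubly exponentially many simple sentences $\Phi$. In each of them, $\neg F$ and the $\neg F_a$ are disjunctions of at most exponentially many concepts of linear size. Taking unions of the automata of (F3), we may assume that $|Q|$ is at most exponential in $n$.

By Proposition 13, every consistent optimal base for $\Phi$ is equivalent to one of the $2^{2^{|Q|}}$ bases $\mathcal O_\Theta$. These have role depth at most $4^{|Q|}+2$. Each step in the definition of $K_\theta$ multiplies the size by an at most triply exponential factor, and there are at most doubly exponentially many steps. This proves (1) and (2).

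For each $\mathcal O_\Theta$, test consistency, entailment of $\Phi$, and the two conditions of Proposition 13. The first condition is tested by Proposition 12. By (F1), the second says that $C_a$ and $\neg L_{q_a}$ are equivalent with respect to the TBox.

The inconsistent base is optimal for $\Phi$ iff $\Phi$ is unsatisfiable. Indeed, a satisfiable $\Phi$ has a finite model $J$, by (F1) and disjoint unions. With $m=|J|+1$, the axioms $\top\sqsubseteq\bigvee_{d\in J}\chi^m_d$ and $\chi^m_{a^J}(a)$ form a consistent base, which entails $\Phi$ by Lemma A.1.

We thus obtain all optimal bases for each $\Phi$ in elementary time. The criterion of Lemma 7 selects those that are optimal for $\varphi$. ∎

**Proof of Corollary 6.** Compute the optimal bases for $\mathcal B\wedge\neg\psi$. If there are any, return the first base, in a fixed enumeration, that is equivalent to one of them. This choice depends only on $\mathrm{MaxFRSubs}(\mathrm{Mod}(\mathcal B)\setminus\mathrm{Mod}(\psi),\Lambda)$, as a maxichoice function requires. ∎

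## Appendix C: Proofs for Section 5

We first prove a lemma that serves both Theorem 16 and Theorem 19.

**Lemma C.1.** *In $\Lambda(\mathcal{ALC}^t)$ and $\Lambda(\mathcal{ALCI}^t)$, given an admissible $P$ and a sentence $\varphi$, it is decidable whether some concept $C$ holds at all roots of members of $P$ and satisfies $\{\top\sqsubseteq C\}\models\varphi$. If so, one can be computed.*

*Proof.* By Lemma 7, we may assume that $\varphi$ is $\top\sqsubseteq F$. By Lemma A.2, a suitable $C$ exists iff some $G^n$ is suitable. Once existence is known, we find $n$ by search.

If $\Box\lim P\sqcap\neg F$ is satisfiable, then no $G^n$ is suitable. Assume that it is not. Call a tree *bad* if its root violates $F$. Then every bad tree has a node outside $\lim P$. We must decide whether, for some $n$, every bad tree has a node outside $G^n$.

Encode a tree by marking its root, recording each edge label at the lower node, and giving each node $v$ an extra leaf $(v,q)$ for every state $q$. Let $\xi_0(Y,y)$ say that $y=(v,q)$ and that the right-hand side of the equation $(*)$ for $q$ fails at $v$, when each $Y_{q'}$ is read as $\{u\mid(u,q')\notin Y\}$. This formula is positive in $Y$. Its $n$-th stage is $\{(v,q)\mid v\notin G^n_q\}$, and its least fixpoint encodes the complement of the greatest solution of $(*)$.

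For a bad tree $t$, let $\beta(t)$ be the least ordinal stage that contains a leaf $(v,q_*)$. Define
$$\xi(Y,y):=\text{“the structure encodes a bad tree”}\wedge\big(\xi_0(Y,y)\vee\text{“}Y\text{ contains some }(v,q_*)\text{”}\big).$$
On the code of $t$, the stages of $\xi$ agree with those of $\xi_0$ and increase strictly up to $\beta(t)$. The next stage contains everything. On all other trees, all stages are empty. So $\xi$ is bounded iff the ordinals $\beta(t)$ have a common finite bound. This is the required condition, and (F6) decides it. ∎

### Proofs for Section 5.1

**Proof of Proposition 14.** Let $\mathcal T=\{\top\sqsubseteq C\}$ entail $\top\sqsubseteq F$, with $C$ of role depth $k$. If a strictly weaker TBox also entails it, then (F1) gives a finite model of $\top\sqsubseteq F$ that violates $\mathcal T$.

Conversely, let $J$ be such a model. We may assume that it is connected. Put $n=|J|+k$ and $D=\bigvee_{d\in J}\chi^{n+1}_d$, and let
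$$\mathcal T':=\{\top\sqsubseteq C\sqcup D,\ \ D\sqsubseteq\forall R.D\}.$$
Every point in $D$ reaches a violation of $C$, so $D$ is empty in the models of $\mathcal T$. Thus $\mathcal T\models\mathcal T'$, and $J$ shows that $\mathcal T'$ is strictly weaker.

A connected component of a model of $\mathcal T'$ is either disjoint from $D$ or contained in $D$. In the first case it is a model of $\mathcal T$. In the second, its elements are bisimilar to elements of $J$ by Lemma A.1. Hence $\mathcal T'\models\top\sqsubseteq F$, and $\mathcal T$ is not optimal.

Two optimal TBoxes have the same finite models, so they are equivalent by (F1). ∎

Recall the evaluation game of $F$, taken in negation normal form. Its positions are pairs $(d,E)$ of an element and a subconcept. A move stays at $d$ or follows an edge, and the priority of a position depends only on $E$. An infinite path is *odd* if the largest priority that occurs infinitely often on it is odd.

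A *certificate* on an interpretation is a subgraph of the game that contains all positions $(d,F)$ and has the following properties:

- its literal positions are true;
- it contains at least one move from each of its verifier positions, and all moves from each of its falsifier positions;
- it has no odd path $u_0\to u_1\to\cdots$.

By positional determinacy (Emerson and Jutla 1991), a certificate exists iff $\top\sqsubseteq F$ holds. Call a certificate *two-sided* if it also has no odd backward path $u_0\leftarrow u_1\leftarrow\cdots$.

Let $P^{\mathrm{fin}}$ be the class of trees that have a two-sided certificate. On a tree, a certificate is encoded by finitely many sets of nodes, and the conditions above are expressible in MSO. Two-sided certificates lift to unravellings, because paths in the lifted graph project to paths in the original one. So $P^{\mathrm{fin}}$ is admissible.

**Lemma C.2** (after Bojańczyk 2002). *An $\mathcal{ALCI}$ concept $D$ is satisfiable in a finite model of $\top\sqsubseteq F$ iff it holds at the root of a member of $P^{\mathrm{fin}}$.*

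*Proof.* In a finite certificate, an odd backward path contains a cycle whose largest priority is odd, and this gives an odd forward path. So finite certificates are two-sided, and unravelling proves one direction.

For the converse, (F5) gives a tree with a two-sided certificate whose root satisfies $D$ and which has finitely many non-isomorphic subtrees, taking the encoding of the certificate into account. Fix an odd priority $c$. A *$c$-path* is a finite path in the certificate with all priorities at most $c$. Its *weight* is the number of its positions with priority $c$.

We claim that weights are bounded. A $c$-path that is a cycle has weight zero, so it suffices to consider paths without repeated positions. Such a path visits each node at most $m$ times, where $m$ is the number of subconcepts of $F$.

A *segment at $v$* is a maximal subpath inside the subtree at $v$. It consists of at most $m$ positions at $v$ and at most $m+1$ segments at children of $v$. It begins at $v$ unless it is an initial part of the path, and it ends at $v$ unless it is a final part. Its *kind* records:

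- the isomorphism type of the subtree at $v$;
- its first subconcept, or the fact that it is initial;
- its last subconcept, or the fact that it is final.

There are finitely many kinds. Start with the whole path, which is a segment at the root, and repeatedly pass to a heaviest segment at a child. A weight $w$ is followed by a weight of at least $(w-m)/(m+1)$, and the last weight is at most $m$. If the path is heavy enough, this chain has more distinct weights than there are kinds. It then contains segments $\sigma=\pi\sigma'\pi'$ at $v$ and $\sigma'$ at a proper descendant $v'$, of the same kind, such that $\pi$ or $\pi'$ has positive weight.

Let $\iota$ be an isomorphism from the subtree at $v$ onto the subtree at $v'$. If $\pi$ has positive weight, then neither segment is initial, and $\pi\,\iota(\pi)\,\iota^2(\pi)\cdots$ is an odd path. If $\pi'$ has positive weight, then $\cdots\iota^2(\pi')\,\iota(\pi')\,\pi'$ is an odd backward path. Both are impossible, so the claim holds.

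For a position $u$ of the certificate and odd $c$, let $\rho_c(u)$ be the largest weight of a $c$-path from $u$, or $0$ if there is none. Every move $u\to u'$ of the certificate is *descending*: for each odd $c$ that is at least both priorities, $\rho_c(u)\ge\rho_c(u')$, and the inequality is strict if $u$ has priority $c$.

Only finitely many vectors $\rho$ occur. Introduce a concept name for each pair of a subconcept $E$ and a vector $\rho$, to mark the position $(d,E)$ with $\rho$. An $\mathcal{ALCI}$ TBox can state the following:

- each position has at most one mark, all $(d,F)$ are marked, and marked literals are true;
- each marked verifier position has a descending move to a marked position;
- all moves from marked falsifier positions are descending moves to marked positions.

Our tree is a model of this TBox. In any model of it, the descending moves form a certificate, since an odd path would decrease some $\rho_c$ forever. By (F1), $D$ is satisfiable in a finite model of the TBox, and hence of $\top\sqsubseteq F$. ∎

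**Proof of Theorem 16.** By Proposition 14 and Lemma C.2, the TBox $\{\top\sqsubseteq C\}$ is optimal for $\top\sqsubseteq F$ iff it entails this sentence and $C$ holds at all roots of members of $P^{\mathrm{fin}}$. There is at most one such TBox. Lemma C.1 decides whether it exists and computes it. Lemma 7 extends the result to all sentences. ∎

### Proofs for Section 5.2

**Proof of Theorem 18.** A *tiling instance* consists of a finite set of tiles, a tile $t_0$ and a set of legal $2\times2$ blocks. A *tiling* is a map $t$ from $\mathbb N^2$ to tiles such that $t(0,0)=t_0$ and all blocks $(t(m+i,n+j))_{i,j\in\{0,1\}}$ are legal. It is *eventually constant* if, for some $k$, we have $t(m,n)=t(\min(m,k),\min(n,k))$ for all $m,n$.

The existence of an eventually constant tiling is undecidable. Take a deterministic Turing machine on a blank one-way tape, which moves its head at each step until it halts and then repeats its last configuration. The usual encoding, in which a tile records three adjacent cells and whether it lies in the first row, has the space-time diagram as its only tiling. This tiling is eventually constant iff the machine halts.

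*The construction.* We use a concept name $A$, role names $f,h,p,s$, and individuals $g,e,x_0,x_1,y_0,y_1$. For each tile $t$ and $i,j\in\{0,1\}$ there is also a *tile individual* $w^t_{ij}$, whose tile is $t$. The base $\mathcal B$ consists of
$$A\sqsubseteq\forall s.A\sqcap\forall f.\bot\sqcap\forall h.\bot\sqcap\forall p.\bot,\qquad\neg A\sqsubseteq\forall R.\neg A,$$
together with $A(g)$ and $(\neg A)(a)$ for all $a\ne g$.

Let $E:=\exists f.\exists p.\top\sqcap\exists h.\exists p.\top$ and $\mathrm{at}_{ij}(a):=f(a,x_i)\wedge h(a,y_j)$. The input $\psi$ is the disjunction of the following sentences:

1. $s(g,g)$;
2. $(\exists s.\top)(g)\wedge\bigwedge_{r\in R}\bigwedge_{a,b\ne g}\neg r(a,b)$;
3. $E(e)\wedge s(e,e)$;
4. $\mathrm{at}_{11}(e)\wedge p(x_1,x_0)\wedge p(y_1,y_0)\wedge\bigwedge_{i,j}\mathrm{at}_{ij}(w^{t_{ij}}_{ij})$, for each legal block $(t_{ij})$;
5. $\mathrm{at}_{00}(w)\wedge\mathrm{at}_{00}(w')$, for tile individuals $w,w'$ with different tiles;
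6. $(\exists f.\forall p.\bot\sqcap\exists h.\forall p.\bot)(w)$, for each tile individual $w$ whose tile is not $t_0$.

Numbers are represented by $p$-chains, and $f,h$ point to the two coordinates. Sentences (1) and (2) keep role assertions out of an outcome. Sentences (3) and (4) force a legal block at every position, while (5) and (6) ensure uniqueness and the initial tile. We show that an outcome exists iff there is an eventually constant tiling.

*From a tiling to an outcome.* Let $t$ be eventually constant with bound $k\ge1$. Put $V_m:=\exists p^m.\top\sqcap\neg\exists p^{m+1}.\top$ for $m<k$, and $V_k:=\exists p^k.\top$. Every element lies in exactly one $V_m$, and we call $m$ its *value*. Let $\mathcal O$ extend $\mathcal B$ by $(\forall s.\bot)(g)$, by $(\neg E)(e)$, and by
$$(\neg(\exists f.V_m\sqcap\exists h.V_n))(w)$$
for all $m,n\le k$ and all tile individuals $w$ whose tile differs from $t(m,n)$. These assertions exclude (1)–(2), (3)–(4) and (5)–(6), respectively.

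Suppose that $\mathcal O\models\mathcal O'\models\mathcal B\wedge\neg\psi$ and that a model $I$ of $\mathcal O'$ violates an assertion of $\mathcal O$ about an individual $a$. Since $\mathcal O$ has a model without edges, $\mathcal O'$ has no role assertions.

We may add to $I$ fresh elements without incoming edges that respect the inclusions of $\mathcal B$. We may then move all individuals other than $a$ to elements that satisfy their assertions in $\mathcal O$. The result is still a model of $\mathcal O'$. Indeed, moving $a$ to a suitable isolated element as well would give a model of $\mathcal O$, and the concepts true at the original position of $a$ have not changed. In each of the following cases, individuals that are not mentioned go to isolated elements.

- If $a=g$, then (2) holds.
- If $a=e$, then $e$ satisfies $E$. Place $x_1$ on an $f$-successor of $e$ that has a $p$-successor, and $x_0$ on a $p$-successor of $x_1$ of largest value $m$. Then $x_1$ has value $\min(m+1,k)$. Place $y_1,y_0$ in the same way, using $h$, with $y_0$ of value $n$. Place each $w_{ij}^{t(m+i,n+j)}$ on a fresh element with one $f$-edge to $x_i$ and one $h$-edge to $y_j$. Then (4) holds.
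- If $a$ is a tile individual, it has an $f$-successor of value $m$ and an $h$-successor of value $n$, where $t(m,n)$ is not its tile. Place $x_0,y_0$ on these. Place $w_{00}^{t(m,n)}$ on a fresh element with one $f$-edge to $x_0$ and one $h$-edge to $y_0$. Then (5) holds.

Each case contradicts $\mathcal O'\models\neg\psi$. So $\mathcal O$ is an outcome.

*From an outcome to a tiling.* Let $\mathcal O$ be an outcome, with TBox $\mathcal T=\{\top\sqsubseteq C\}$, concept assertions $C_a(a)$ and possibly role assertions. Let $k\ge1$ bound its role depth. It is consistent, because $\mathcal B\cup\{\top\sqsubseteq\forall R.\bot\}$ is consistent and excludes $\psi$. Call a point *allowed for $a$* if it is a $\mathcal T$-point that satisfies $C_a$.

*Claim. Let $a\in\{g,e\}$ occur in no role assertion of $\mathcal O$. Let $z$ be a point of a finite acyclic model of the inclusions of $\mathcal B$, with $z\in A$ iff $a=g$. Then one of the following holds.*

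*(i) The point $z$ is allowed for $a$.*

*(ii) Some model of $\psi$ and of the role assertions of $\mathcal O$ places $a$ at a point bisimilar to $z$, and every other individual at a point allowed for it.*

For each $d$ reachable from $z$, some concept $\chi_d$ defines the points bisimilar to $d$, by acyclicity. Let $D$ be the disjunction of the $\chi_d$ for which $d$ is not a $\mathcal T$-point. Let $\mathcal O^+$ consist of the role assertions of $\mathcal O$ and
$$\neg D\sqsubseteq C\sqcap\forall R.\neg D,\qquad((C_a\sqcap\neg D)\sqcup\chi_z)(a),\qquad(C_b\sqcap\neg D)(b)\ \text{ for }b\ne a.$$
Then $\mathcal O\models\mathcal O^+$. Adding $z$ disjointly to a model of $\mathcal O$, and moving $a$ there, gives a model of $\mathcal O^+$.

Consider any model of $\mathcal O^+$. Its elements outside $D$ are closed under successors and satisfy $C$. They give a model of $\mathcal O$ once $a$ is moved to an allowed point in a disjoint component. Its elements in $D$ are bisimilar to points reachable from $z$. It follows that $\mathcal B$ holds. If $a$ lies in $C_a\sqcap\neg D$, then the part outside $D$ is already a model of $\mathcal O$, so $\psi$ fails. Otherwise $a$ is bisimilar to $z$, and $\psi$ fails unless (ii) holds.

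So if (ii) fails, then $\mathcal O^+\models\mathcal B\wedge\neg\psi$. Optimality gives $\mathcal O^+\equiv\mathcal O$, and (i) follows. This proves the claim.

We next show that $\mathcal O$ has no role assertions. By $\mathcal B$ and (1), none involves $g$. Suppose that there is one between other individuals. Apply the claim to $g$ and the first element $z$ of an $s$-chain with $k$ edges inside $A$. Case (ii) is impossible: (1) fails by acyclicity, (2) fails by the role assertion, and (3)–(6) would remain true after moving $g$ to an allowed point. So $z$ is allowed for $g$. A single element in $A$ with an $s$-loop is $\sim_k$-equivalent to $z$, so it is allowed too. This gives a model of $\mathcal O$ and (1), a contradiction.

Consequently, the individuals can be placed independently at allowed points. Let $\overline m$ be the first element of a $p$-chain with $m$ edges outside $A$. Say that a tile *occurs at* $(m,n)$ if some individual with that tile has an allowed point with an $f$-successor bisimilar to $\overline m$ and an $h$-successor bisimilar to $\overline n$.

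Fix $m,n$. Apply the claim to $e$ and the first element $z$ of an $s$-chain with $k$ edges outside $A$, each element of which has an $f$-edge to $\overline{m+1}$ and an $h$-edge to $\overline{n+1}$. If $z$ were allowed, then so would be the point obtained by replacing the chain with an $s$-loop. This would give a model of $\mathcal O$ and (3). So (ii) holds.

The disjunct satisfied in (ii) is not (3), by acyclicity. It is not (1), (2), (5) or (6), since these would remain true after moving $e$ to the root of a disjoint tree allowed for it. So it is (4). It follows that $\overline m$ is allowed for $x_0$, that $\overline n$ is allowed for $y_0$, and that there is a legal block $(t_{ij})$ in which each $t_{ij}$ occurs at $(m+i,n+j)$.

At most one tile occurs at $(m,n)$. Otherwise, take the disjoint union of two witnessing points and copies of $\overline m$ and $\overline n$. Add from both points an $f$-edge to $\overline m$ and an $h$-edge to $\overline n$. This preserves bisimilarity. Placing $x_0,y_0$ on the copies then gives a model of $\mathcal O$ and (5).

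Thus the occurring tiles define a map $t$ all of whose blocks are legal. By (6), $t(0,0)=t_0$.

Finally, let $m\ge k$ and unravel a point that witnesses the occurrence of $t(m,n)$. Add an $f$-edge from its root to $\overline k$. Since $\overline k$ is a $\mathcal T$-point and $\overline k\sim_k\overline m$, the root remains allowed. Hence $t(m,n)=t(k,n)$. The same argument applies to the second coordinate, so $t$ is eventually constant. ∎

### Proofs for Sections 5.3 and 5.4

**Proof of Theorem 19.** For a sentence $\psi$, take a disjunctive normal form with disjuncts $(**)$. Let $P(\psi)$ be the class of trees whose root satisfies $\Box E$ for some satisfiable disjunct. This class is admissible. By disjoint unions, its roots are, up to bisimilarity, exactly the elements of models of $\psi$. So $\psi\models\top\sqsubseteq C$ iff $C$ holds at all these roots.

The family $\mathrm{FR}(\Lambda)$ is closed under finite intersections. Hence a minimal member containing $\mathrm{Mod}(\psi)$ is the least one. By Lemma A.2, a TBox $\mathcal T$ entailed by $\psi$ defines the least one iff all $\mathcal T$-points are limits of $P(\psi)$, that is, iff $\mathcal T\models\top\sqsubseteq\lim P(\psi)$.

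*Reception.* Apply Lemma C.1 to $P(\mathcal B\vee\psi)$ and the sentence $\top\sqsubseteq\lim P(\mathcal B\vee\psi)$.

*Revision.* Write $B=\mathrm{Mod}(\mathcal B)$. Suppose first that $\psi^+\models\mathcal B$. If $Y$ is a candidate, then so is $Y\cap B$. The outcomes are therefore the optimal bases for $\mathcal B\wedge\neg\psi^-$ that are entailed by $\psi^+$. Theorems 5 and 16 compute them.

Otherwise, fix a model $J$ of $\psi^+$ outside $B$. For candidates $Y,Y'$, we have $Y'\mathbin\triangle B\subseteq Y\mathbin\triangle B$ iff $Y\cap B\subseteq Y'\subseteq Y\cup B$. The last inclusion implies $Y'\subseteq Y$. Indeed, for $I\in Y'$, the disjoint union of $I$ and $J$ lies in $Y'\setminus B$, hence in $Y$, and so $I\in Y$.

Thus a candidate $Y=\mathrm{Mod}(\mathcal T)$ gives an outcome iff it is the least member of $\mathrm{FR}(\Lambda)$ containing $(Y\cap B)\cup\mathrm{Mod}(\psi^+)$. This means that all $\mathcal T$-points are limits of $P((\mathcal T\wedge\mathcal B)\vee\psi^+)$.

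Equivalently, all $\mathcal T$-points are limits of $P(\mathcal B\vee\psi^+)$. To see this, note that such a limit is a limit of $P(\psi^+)$ or of $P(\mathcal B)$. In the second case it is a $\mathcal B$-point, and so it generates a model of $\mathcal T\wedge\mathcal B$. It remains to apply Lemma C.1 to $P(\psi^+)$ and the sentence
$$\neg\psi^-\wedge(\top\sqsubseteq\lim P(\mathcal B\vee\psi^+)).\qquad∎$$

**Proof of Corollary 20.** Let $\mathcal K=\{\top\sqsubseteq K\}$. Take an automaton with a state $q$ for $\Box K\sqcap C\sqcap\neg D$, and erase from its transitions all concept names outside $\Sigma$. The runs of the new automaton are exactly the reducts of the runs of the old one. Hence a TBox $\mathcal H$ over $\Sigma$ is an explanation iff $q$, in the new automaton, accepts no $\mathcal H$-point. By (F3), this says that $\mathcal H\models\top\sqsubseteq\neg E_q$. Apply Theorem 5 over the signature $(\Sigma,\mathsf{N_R},\emptyset)$. ∎
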